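# Cornering a Fisher market under proportional response

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much buyers can gain by bidding strategically against others who follow the proportional response dynamics. We consider Fisher markets with CES utility functions of exponents in $(0,1]$, in which a coalition holding a fraction $\beta$ of the money bids arbitrarily for $T$ rounds while the other buyers start at equilibrium. Over the whole run, the coalition's worst-case gain is a factor of exactly $2-\beta$. In the last round it can gain much more. With linear utilities, the worst-case gain over all markets and budgets is $\frac1e\ln T+O(1)$. For fixed $\beta$, the other buyers' worst-case share of the market is $\Theta(T^{-\theta})$, where $\theta e^{\theta+1}=\beta/(1-\beta)$. These results are cases of one bound, which covers every final window of rounds and every CES exponent in this range. It is matched, up to constants, in a market with two buyers and sufficiently many identical goods. If the other buyers start by splitting their budgets evenly among $n$ goods, the bound on the coalition's share grows by at most $(\ln n)/T$.

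## 1. Introduction

In the proportional response dynamics, each good is divided in proportion to the bids placed on it. Each buyer then divides his budget in proportion to the utility that the goods gave him. Zhang [19] proved that this process converges to the market equilibrium for constant elasticity of substitution (CES) utility functions. The process is distributed, so nothing forces a buyer to follow it, and the response of those who do follow it is predictable. In this paper, we ask what a buyer can gain by steering the others over time.

We divide the buyers into *followers*, who use proportional response, and *deviators*, who may place any bids within their budgets. The deviators hold a fraction $\beta$ of the money. They may know the market and coordinate their bids. For this introduction, assume that the followers start at equilibrium.

The answer depends on which rounds count. If goods are consumed in every round, the deviators obtain on average at most $2-\beta$ times their equilibrium utility, and this is tight. So the factor 2 known for a single misreport survives arbitrary time-varying strategies.

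If the dynamics is run as an algorithm for $T$ rounds and only the last allocation is implemented, no constant bound holds. In linear markets, the worst-case gain is $\frac1e\ln T+O(1)$. A large deviator can take almost everything. For example, when two identical linear buyers with equal budgets share many identical goods, one of them can leave the other with an $O(T^{-0.278})$ fraction of the goods in the last round. Yet in this same market no strategy gains anything over the whole run.

The reason is that a follower's bid depends multiplicatively on past prices. If a good has been overpriced for a long time, the followers have abandoned it, and it can be held cheaply for a comparable time. The deviator does this on all time scales. He corners new goods with the money freed by lowering his bids on the old ones, and he times the corners so that they all last until the deadline. Each factor of $e$ in the horizon lets a small deviator add $\beta/e$ of the market. Our upper bound shows that no strategy in any market achieves a better rate. If the followers' exponents are at most $\rho<1$, they forget old prices, and the horizon is effectively capped at $1/(1-\rho)$.

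**Related work.** Proportional response was analyzed by Wu and Zhang [16] for bandwidth trading and by Zhang [19] for Fisher markets. Birnbaum, Devanur and Xiao [1] identified the linear case with mirror descent on Shmyrev's program [15]. Cheung, Cole and Tao extended this view to CES utilities [6], and later generalized the dynamics to gross substitutes [7]. Robustness has been studied under adversarial update schedules [11] and corrupted random inputs [17]. In these works every buyer obeys the update rule.

The gain from misreporting a utility function to an equilibrium mechanism is called the incentive ratio [5]. It is 2 for linear markets [4] and at most 2 under gross substitutes [3]. A misreport corresponds to a deviator who runs proportional response with false weights, which is a special case of our model. The closest result on the dynamics itself is by Li and Tang [12]. They show that, with the other bids held fixed, a buyer who equalizes his utility per unit of money gets at least half of his best-response utility. To our knowledge, deviations that exploit the evolution of the other bids have not been bounded before.

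Leading a learner on and then exploiting its memory is a known idea in repeated games [2, 8]; see [9] for budgeted auctions. A logarithmic gap between the average and the last iterate is also known for subgradient methods [10, 14]. Our upper bound combines the Kullback–Leibler identity of [19] and the potential of [1, 6] with a moving comparison point. That device is due to Zamani and Glineur [18] and was used for mirror descent by Liu and Zhou [13]. Their bounds do not apply here, because the deviators perturb the gradient by terms that are both biased and unbounded. The main new ingredients are a sharp bound on the effect of this perturbation (Lemma 9) and a strategy that matches it (Section 4).

## 2. Preliminaries

**Fisher market.** There are $n$ divisible goods, each in unit supply. Buyer $i$ has a budget $B_i>0$, with $\sum_iB_i=1$, and a utility function
$$u_i(x_i)=\sum_j(w_{ij}x_{ij})^{\rho_i},\qquad 0<\rho_i\le1,\quad w_{ij}\ge0 .$$
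Every buyer values some good, and every good is valued by some buyer. We measure ratios of utilities in the homogeneous form $U_i=u_i^{1/\rho_i}$.

**Market equilibrium.** Bids $b^*_{ij}$ with prices $p^*_j=\sum_ib^*_{ij}$ form an equilibrium if each buyer's bundle $(b^*_{ij}/p^*_j)_j$ is optimal for him at these prices. An equilibrium exists, and its prices and utilities $U_i^*$ are unique [19, Lemma 1]. The prices are positive and sum to 1. We fix one equilibrium. Scaling an arbitrary bundle $x_i$ so that it costs $B_i$ gives
$$B_i\,U_i(x_i)/U_i^*\le\sum_jp_j^*x_{ij}.\tag{1}$$

**Proportional response with deviators.** Let $D$ be the set of deviators and $H$ the set of followers. Their total budgets are $\beta\in(0,1)$ and $B=1-\beta$. The rounds are $t=0,\dots,T-1$.

In round $t$, the deviators bid a total of $a_j(t)\ge0$ on good $j$, subject only to their budgets, so $\sum_ja_j(t)\le\beta$. The followers bid a total of $s_j(t)=\sum_{i\in H}b_{ij}(t)$. The price is $p_j(t)=s_j(t)+a_j(t)$, and buyer $i$ receives $x_{ij}(t)=b_{ij}(t)/p_j(t)$. A good with no bids is not allocated. Each follower spends his whole budget and updates his bids by
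$$b_{ij}(t+1)=B_i\,\frac{(w_{ij}x_{ij}(t))^{\rho_i}}{u_i(t)} .\tag{2}$$
If all buyers bid $b^*$, then (2) returns $b^*$ [19, Lemma 2].

From now on, $\mathbf b(t)$ and $\mathbf b^*$ denote the followers' bids only, and $s_j^*=\sum_{i\in H}b_{ij}^*$. Write $\mathrm{KL}(\mathbf z\|\mathbf b)=\sum_{ij}z_{ij}\ln(z_{ij}/b_{ij})$, with $0\ln0=0$. We assume that
$$\Phi_0=\mathrm{KL}(\mathbf b^*\|\mathbf b(0))$$
is finite. It is 0 if the followers start at $\mathbf b^*$, and at most $\ln n$ if they start by splitting their budgets evenly.

**Measures of manipulation.** Fix $1\le L\le T$. We call the last $L$ rounds the *window*, and write $\operatorname{avg}$ for the average over them. Define
$$V=\operatorname{avg}\sum_jp_j^*\frac{a_j(t)}{p_j(t)},\qquad G=\operatorname{avg}\sum_{i\in D}\frac{B_i}{\beta}\frac{U_i(t)}{U_i^*},\qquad Q=\exp\Big(\operatorname{avg}\sum_{i\in H}\frac{B_i}{B}\ln\frac{U_i(t)}{U_i^*}\Big).$$
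Here $V$ is the deviators' *share* of the market, valued at equilibrium prices. Their *gain* is $G$, which for a single deviator is his average utility divided by his equilibrium utility. The followers' Nash welfare relative to equilibrium is $Q$. At equilibrium, $V=\beta$ and $G=Q=1$.

**Lemma 1.** *We have $G\le V/\beta$ and $BQ\le1-V$.*

PROOF. For the first claim, sum (1) over $D$. For the second, bound the geometric mean $Q$ by the corresponding arithmetic mean, and sum (1) over $H$. $\square$

**Main results.** Let $\rho=\max_{i\in H}\rho_i$. The dependence on time and on $\rho$ is captured by
$$\Gamma=1+\frac{\rho+\rho^2+\dots+\rho^{T-L}}{L}.$$
Thus $\Gamma=1$ for the whole run, $\Gamma=T/L$ when $\rho=1$, and $\Gamma=(1-\rho^T)/(1-\rho)$ for the last round when $\rho<1$. Let $M=L\Gamma\rho^{-(T-L)}$, which is at least $T$. Let $\theta>0$ be the solution of
$$\theta e^{\theta+1}=\beta/(1-\beta).$$

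**Theorem 2.** *In every market and for all bids of the deviators,*
$$Q\ge(1-\beta)\,\Gamma^{-\theta}e^{-\Phi_0/(BM)},\qquad 1-V\ge(1-\beta)^2\,\Gamma^{-\theta}-\frac{\Phi_0}{M},$$
*and*
$$G\le2-\beta+\frac{\ln\Gamma}{e}+\frac{\Phi_0}{\beta M}.$$

**Theorem 3.** *For every $\beta,\rho,T$ and $L$, there is a number $n$ for which the following holds. Consider the market with $n$ goods, one follower of exponent $\rho$, one linear deviator of budget $\beta$, and all weights equal to 1. Let the follower start from the even split, which is his equilibrium bid. Then the deviator has a sequence of bids for which $G=V/\beta$ and*
$$1-V\le(9/\Gamma)^{\theta}.$$

For an equilibrium start, the two theorems determine the worst-case values of $1-V$ and $Q$ up to factors that depend only on $\beta$. They also determine the worst-case gain up to an additive constant.

**Corollary 4.** *Fix $T$, $L$ and $\rho$, and let the followers start at equilibrium. The supremum of $G$ over all markets, budgets and deviations lies between $\frac1e\ln\Gamma-1$ and $\frac1e\ln\Gamma+2$. If $L=T$ and $\beta$ is fixed, the supremum is exactly $2-\beta$.*

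A constant bound on the gain over the whole run also holds beyond CES utilities. In the generalized dynamics of [7], a buyer bids in proportion to $x_{ij}\,\partial_ju_i(x_i)$.

**Theorem 5.** *Suppose that the followers use the generalized dynamics from positive initial bids. Suppose that their utilities are differentiable, strictly concave and strictly increasing, and that their demands satisfy gross substitutes and are nondecreasing in the budget. Then, with respect to any equilibrium and for $L=T$, we have $V\le2\beta+\Phi_0/T$. In particular, a single deviator with a concave nondecreasing utility that vanishes at 0 obtains on average at most $2+\Phi_0/(\beta T)$ times his equilibrium utility.*

## 3. The upper bound

Comparing the bids with $\mathbf b^*$ controls only averages over the whole run. To control the final rounds, we compare them with a point that starts at $\mathbf b^*$ and follows the bids more closely as the deadline approaches.

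We will repeatedly use the log-sum inequality: for $y_k\ge0$ and $v_k>0$,
$$\sum_ky_k\ln\frac{y_k}{v_k}\ge\Big(\sum_ky_k\Big)\ln\frac{\sum_ky_k}{\sum_kv_k}.$$

Call a nonnegative matrix $\mathbf z=(z_{ij})_{i\in H}$ *admissible* if its row sums are $B_i$ and it is supported on the pairs with $w_{ij}>0$ and $b_{ij}(0)>0$. By (2), the bids on these pairs stay positive. The matrices $\mathbf b^*$ and $\mathbf b(t)$, for $t\ge1$, are admissible. Write $z_j=\sum_iz_{ij}$, and define
$$f(\mathbf z)=\sum_{i\in H}\Big[B_i\ln\frac{U_i^*}{B_i}+\sum_jz_{ij}\Big(\big(\tfrac1{\rho_i}-1\big)\ln\frac{z_{ij}}{B_i}-\ln w_{ij}\Big)\Big],$$
$$F(\mathbf z)=f(\mathbf z)+\sum_jz_j\ln z_j .$$
The function $f$ is convex because $\rho_i\le1$. Up to a constant, $F$ is the potential of [1, 6] for the followers alone. The followers' loss in round $t$ is
$$E(t)=\sum_{i\in H}B_i\ln\frac{U_i^*}{U_i(t)} .$$

The first lemma is the identity of [19], written for an arbitrary comparison point.

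**Lemma 6.** *For every admissible $\mathbf z$,*
$$E(t)=f(\mathbf z)+\sum_jz_j\ln p_j(t)+\mathrm{KL}(\mathbf z\|\mathbf b(t))-\sum_{i\in H}\frac1{\rho_i}\mathrm{KL}(\mathbf z_i\|\mathbf b_i(t+1)).$$

PROOF. Omit $t$ and mark round $t+1$ by a prime. By (2), $b'_{ij}/B_i=\big(w_{ij}b_{ij}/(p_jU_i)\big)^{\rho_i}$. Taking logarithms, whenever $z_{ij}>0$ we have
$$\ln\frac{B_i}{U_i}=\big(\tfrac1{\rho_i}-1\big)\ln\frac{z_{ij}}{B_i}-\ln w_{ij}+\ln p_j+\ln\frac{z_{ij}}{b_{ij}}-\frac1{\rho_i}\ln\frac{z_{ij}}{b'_{ij}} .$$
Multiply by $z_{ij}$, sum over $i$ and $j$, and add $\sum_{i\in H}B_i\ln(U_i^*/B_i)$. $\square$

**Lemma 7.** *We have $f(\mathbf b^*)=-\sum_js_j^*\ln p_j^*$ and $F(\mathbf b^*)\le0$.*

PROOF. Apply Lemma 6 with $\mathbf z=\mathbf b^*$ to a round in which all buyers place their equilibrium bids. The loss and the divergences vanish, which gives the first claim. Hence $F(\mathbf b^*)=\sum_js_j^*\ln(s_j^*/p_j^*)\le0$. $\square$

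The exponent $\theta$ comes from the following scalar inequality.

**Lemma 8.** *Let $N>1$ and $\delta=\ln\frac N{N-1}$, and let $c(y)=\big(\frac{N-1}{N-y}\big)^{N-1}$ for $0\le y<N$. There is $\lambda\in(0,N)$ such that*
$$c(\lambda)+\frac\beta B\,c(0)\le\lambda e^{N\theta\delta}.$$

PROOF. Since $\delta=\int_{N-1}^Ndv/v$, Jensen's inequality gives $\delta\ge1/(N-\frac12)$. It also gives
$$c(0)=\frac Ne\exp\Big(-\int_{N-1}^N\ln v\,dv\Big)\le\frac{N\delta}e .$$
Put $q=e^{\theta\delta}$ and $\lambda=N-(N-1)/q$. Then $\lambda\in(1,N)$ and $c(\lambda)=q^{N-1}$. Applying Jensen's inequality once more,
$$\lambda q^N-c(\lambda)=N(q^N-q^{N-1})=N\theta\delta\int_{N-1}^Ne^{\theta\delta v}dv\ge N\theta\delta\,e^{\theta\delta(N-1/2)}\ge N\delta\,\theta e^\theta .$$
By the definition of $\theta$, the last expression equals $\frac\beta B\cdot\frac{N\delta}e$, which is at least $\frac\beta Bc(0)$. $\square$

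We can now bound what the deviators achieve in one round.

**Lemma 9.** *Let $\mathbf z$ be admissible, let $N>1$, and put $\mathbf z'=\big((N-1)\mathbf z+\mathbf b(t+1)\big)/N$. Whatever the deviators bid in round $t$,*
$$F(\mathbf z')+\frac{\mathrm{KL}(\mathbf z'\|\mathbf b(t+1))}{\rho(N-1)}\le F(\mathbf z)+\frac{\mathrm{KL}(\mathbf z\|\mathbf b(t))}N+B\theta\ln\frac N{N-1}.$$

PROOF. Again omit $t$ and mark round $t+1$ by a prime. Sums over $j$ range over the goods with $s_j>0$. For the other goods, $z_j=s'_j=0$.

Apply Lemma 6 once at $\mathbf b'$ and once at $\mathbf z$. Since $\rho_i\le\rho$,
$$f(\mathbf b')+\sum_js'_j\ln p_j+\mathrm{KL}(\mathbf b'\|\mathbf b)=E\le f(\mathbf z)+\sum_jz_j\ln p_j+\mathrm{KL}(\mathbf z\|\mathbf b)-\frac1\rho\mathrm{KL}(\mathbf z\|\mathbf b').$$
By the log-sum inequality, $\mathrm{KL}(\mathbf b'\|\mathbf b)\ge\sum_js'_j\ln(s'_j/s_j)$. By convexity, $Nf(\mathbf z')\le(N-1)f(\mathbf z)+f(\mathbf b')$. Combining these three inequalities and using $z_j-s'_j=N(z_j-z'_j)$, we obtain
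$$NF(\mathbf z')+\frac1\rho\mathrm{KL}(\mathbf z\|\mathbf b')\le NF(\mathbf z)+\mathrm{KL}(\mathbf z\|\mathbf b)+A,\tag{3}$$
where
$$A=\sum_j\Big[Nz'_j\ln\frac{z'_j}{p_j}-Nz_j\ln\frac{z_j}{p_j}-s'_j\ln\frac{s'_j}{s_j}\Big].$$

Take $c$, $\delta$ and $\lambda$ from Lemma 8. Split $Nz'_j$ as $(N-1)z_j+s'_j$, and split $Np_j$ as $(Np_j-\lambda s_j)+\lambda s_j$. Both parts of $Np_j$ are positive, so the log-sum inequality gives
$$\begin{aligned}
Nz'_j\ln\frac{z'_j}{p_j}&\le(N-1)z_j\ln\frac{(N-1)z_j}{Np_j-\lambda s_j}+s'_j\ln\frac{s'_j}{\lambda s_j}\\
&=(N-1)z_j\ln\frac{z_j}{p_j}+z_j\ln c\Big(\frac{\lambda s_j}{p_j}\Big)+s'_j\ln\frac{s'_j}{s_j}-s'_j\ln\lambda .
\end{aligned}$$
Since $\sum_js'_j=B$, it follows that
$$A\le\sum_jz_j\ln\frac{p_j\,c(\lambda s_j/p_j)}{z_j}-B\ln\lambda .$$
The function $c$ is convex and $p_j=s_j+a_j$, so $p_j\,c(\lambda s_j/p_j)\le s_jc(\lambda)+a_jc(0)$. We have $\sum_jz_j=\sum_js_j=B$ and $\sum_ja_j\le\beta$. The log-sum inequality and Lemma 8 now yield
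$$A\le B\ln\frac{Bc(\lambda)+\beta c(0)}{B\lambda}\le BN\theta\delta .$$

Finally, convexity of the divergence gives $\mathrm{KL}(\mathbf z'\|\mathbf b')\le\frac{N-1}N\mathrm{KL}(\mathbf z\|\mathbf b')$. Substitute the last two bounds in (3) and divide by $N$. $\square$

PROOF (THEOREM 2). Let $S=T-L$ be the first round of the window. We treat the rounds before it and the rounds in it separately.

*1. Before the window.* Define $N_S=L$, and $N_t=1+N_{t+1}/\rho$ for $0\le t<S$. Then $\rho^SN_0=L+\rho+\dots+\rho^S$, so $N_0=M$. Let $\mathbf z(0)=\mathbf b^*$, and for $t<S$ let
$$\mathbf z(t+1)=\frac{(N_t-1)\mathbf z(t)+\mathbf b(t+1)}{N_t}.$$
Consider the potential
$$\Psi(t)=F(\mathbf z(t))+\frac{\mathrm{KL}(\mathbf z(t)\|\mathbf b(t))}{N_t}.$$
Lemma 7 gives $\Psi(0)\le\Phi_0/M$. Since $\rho(N_t-1)=N_{t+1}$, Lemma 9 gives
$$\Psi(t+1)\le\Psi(t)+B\theta\ln\frac{\rho N_t}{N_{t+1}}.$$
The logarithms telescope to $\ln(\rho^SM/L)=\ln\Gamma$. Hence
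$$\Psi(S)\le\Phi_0/M+B\theta\ln\Gamma.\tag{4}$$

*2. In the window.* Keep $\mathbf z=\mathbf z(S)$ fixed. The prices sum to at most 1, so $\sum_jz_j\ln(p_j(t)/z_j)\le B\ln(1/B)$. By Lemma 6,
$$E(t)\le F(\mathbf z)+B\ln\frac1B+\mathrm{KL}(\mathbf z\|\mathbf b(t))-\mathrm{KL}(\mathbf z\|\mathbf b(t+1)).$$
Averaging over the window and using (4),
$$\operatorname{avg}E(t)\le\Psi(S)+B\ln\frac1B\le B\ln\frac{\Gamma^\theta}B+\frac{\Phi_0}M .$$
Since $Q=\exp(-\operatorname{avg}E(t)/B)$, this is the first claim.

By Lemma 1 and the inequality $e^{-y}\ge1-y$,
$$1-V\ge B^2\Gamma^{-\theta}e^{-\Phi_0/(BM)}\ge B^2\Gamma^{-\theta}-\Phi_0/M,$$
which is the second claim. Lastly, $\Gamma^{-\theta}\ge1-\theta\ln\Gamma$ and $B\theta=\beta e^{-\theta-1}\le\beta/e$. Therefore
$$V\le\beta(2-\beta)+\frac\beta e\ln\Gamma+\frac{\Phi_0}M,$$
and the third claim follows from $G\le V/\beta$. $\square$

The case $L=T$ also covers discounted payoffs. Any probability weights $\pi_0\ge\pi_1\ge\cdots$ on the rounds form a mixture of uniform distributions on initial segments. So the $\pi$-weighted gain is at most $2-\beta+\pi_0\Phi_0/\beta$. In particular, this bounds the expected last-round gain when the dynamics is stopped at an unannounced geometric random time.

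PROOF (THEOREM 5). Let $x_i(\mathbf p)$ denote the demand of follower $i$ at prices $\mathbf p$. We use two facts from [7], both valid under the stated assumptions.

First, the update can be written as $b_{ij}(t+1)=x_{ij}(t)q_{ij}$, where $\mathbf q_i$ is a positive price vector at which the demand is exactly the bundle received in round $t$ [7, Observation 5 and Section 3]. Second, for all positive $\mathbf p$ and $\mathbf q$ [7, Lemma 13],
$$\sum_jp_jx_{ij}(\mathbf p)\ln\frac{p_j}{q_j}\le\sum_jp_j\big(x_{ij}(\mathbf q)-x_{ij}(\mathbf p)\big).$$

Take $\mathbf p=\mathbf p^*$ and $\mathbf q=\mathbf q_i$, and sum over $H$. Writing $V(t)$ for the deviators' share in round $t$, we get
$$\sum_{i\in H}\sum_jb_{ij}^*\ln\frac{q_{ij}}{p_j^*}\ge B-(1-V(t))=V(t)-\beta .$$
Since $b_{ij}(t+1)/b_{ij}(t)=q_{ij}/p_j(t)$, it follows that
$$\mathrm{KL}(\mathbf b^*\|\mathbf b(t))-\mathrm{KL}(\mathbf b^*\|\mathbf b(t+1))\ge V(t)-\beta-\sum_js_j^*\ln\frac{p_j(t)}{p_j^*}.$$
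Because $s_j^*\le p_j^*$, the last sum is at most $B\ln(1/B)\le\beta$. Summing over $t$ proves the bound on $V$.

For a single deviator, let $\bar x$ be his average bundle and let $\gamma=2+\Phi_0/(\beta T)$. The bundle $\bar x/\gamma$ is affordable at $\mathbf p^*$. By concavity, his average utility is at most $u(\bar x)\le\gamma u(\bar x/\gamma)$, which is at most $\gamma$ times his equilibrium utility. $\square$

## 4. The lower bound

We first build the strategy in a market with $T-L+1$ goods of different sizes, and then cut the goods into identical pieces. The deviator attacks one new good in each round until the window begins. He opens with a bid well above the follower's, and lowers it as the deadline approaches.

PROOF (THEOREM 3). In the market of the theorem, the even split is an equilibrium, all equilibrium prices are $1/n$, and $G=V/\beta$ for any bids. If $\Gamma\le9$, there is nothing more to prove, so assume $\Gamma>9$. Then
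$$\rho^L\ge2/3.\tag{5}$$
Indeed, if $\rho<1$, then $\Gamma>9$ implies $8L<\rho/(1-\rho)$. Hence $\rho^{-L}\le e^{L(1-\rho)/\rho}\le e^{1/8}$.

*1. The market.* Let $S=T-L$. For $k=0,\dots,S$, define
$$g_k=3L+\rho+\dots+\rho^k,\qquad\varphi_k=(g_k/g_S)^\theta ,$$
so that $g_0=3L$ and $g_S\ge L\Gamma$. Good $k$ has size $\mu_k$, where $\mu_0=\varphi_0$ and $\mu_k=\varphi_k-\varphi_{k-1}$ for $k\ge1$. The sizes are positive and sum to 1.

The follower's utility is $\sum_k\mu_kx_k^\rho$, and the deviator's is $\sum_k\mu_kx_k$. Bidding in proportion to $\mu_k$ is an equilibrium, with prices $\mu_k$. The follower starts there.

For each $\sigma\in\{0,\dots,S\}$, we have
$$\sum_{k>\sigma}\frac{\mu_k}{\varphi_\sigma}\Big(\frac{g_\sigma}{g_k}\Big)^{1+\theta}\le\int_{g_\sigma}^\infty\frac{\theta y^{\theta-1}}{g_\sigma^\theta}\Big(\frac{g_\sigma}y\Big)^{1+\theta}dy=\theta,\tag{6}$$
because $\mu_k/\varphi_\sigma$ is the integral of $\theta y^{\theta-1}/g_\sigma^\theta$ over $[g_{k-1},g_k]$.

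*2. The strategy.* Say that round $t$ has *stage* $\sigma=\max(S-t,0)$. The stages count down, and every round of the window has stage 0. In a round of stage $\sigma$, the deviator bids
$$a_k=\frac{B\mu_k}{\varphi_\sigma}\Big(\frac{e\,g_\sigma}{g_k}\Big)^{1+\theta}$$
on each good $k>\sigma$, and nothing on the others. By (6), he spends at most $B\theta e^{1+\theta}=\beta$.

*3. The follower's response.* Let $h_k(t)$ be the fraction of good $k$ that the follower receives in round $t$. His bids are always positive, so $h_k(t)=1$ whenever $k$ is at most the stage.

Consider a round $t\ge1$ of stage $\sigma$. In the previous round the follower received all of the goods $0,\dots,\sigma$, so his utility was at least $\varphi_\sigma$. By (2), he now bids at most $B\mu_kh_k(t-1)^\rho/\varphi_\sigma$ on good $k$. His fraction of a good is at most his bid divided by the deviator's bid. Put $\ell_k(t)=-\ln h_k(t)/(1+\theta)$. Then, for $k>\sigma$,
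$$\ell_k(t)\ge\rho\,\ell_k(t-1)+\ln\frac{e\,g_\sigma}{g_k}.\tag{7}$$

Fix $k\ge1$, and let $t$ be the $r$-th round of the window. Unroll (7) back to the round of stage $k$, in which $\ell_k=0$. With $\kappa=1+\rho+\dots+\rho^{r-1}\in[1,L]$, this gives
$$\ell_k(t)\ge\kappa\ln\frac{e\,g_0}{g_k}+\rho^{r-1}\sum_{\sigma=1}^{k-1}\rho^\sigma\ln\frac{e\,g_\sigma}{g_k}.$$
Since $\rho^\sigma=g_\sigma-g_{\sigma-1}$, the sum is at least
$$\int_{g_0}^{g_{k-1}}\ln\frac{e\,y}{g_k}\,dy=g_0\ln\frac{g_k}{g_0}-g_{k-1}\ln\frac{g_k}{g_{k-1}}\ge g_0\ln\frac{g_k}{g_0}-1 .$$
The last step uses $g_{k-1}\ln(g_k/g_{k-1})\le g_k-g_{k-1}\le1$. By (5), $\rho^{r-1}g_0\ge2L$. Therefore
$$\ell_k(t)\ge(\kappa-\rho^{r-1})+(\rho^{r-1}g_0-\kappa)\ln\frac{g_k}{g_0}\ge\ln\frac{g_k}{g_0}.$$

Thus $h_k(t)\le(g_0/g_k)^{1+\theta}$ throughout the window. Applying (6) with $\sigma=0$,
$$1-V=\operatorname{avg}\sum_k\mu_kh_k(t)\le(1+\theta)\varphi_0\le(3e/\Gamma)^\theta<(9/\Gamma)^\theta .\tag{8}$$

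*4. Identical goods.* Replace good $k$ by $n_k\ge1$ goods of weight 1, and let $n=\sum_kn_k$. The deviator spreads the same bid $a_k$ evenly over them. Starting from the even split, the follower's fractions evolve exactly as in the market with sizes $n_k/n$. Over $T$ rounds, these fractions depend continuously on the sizes. The last inequality in (8) is strict, so the bound persists when each $n_k/n$ is close enough to $\mu_k$. $\square$

In the market of Theorem 3, the whole gain comes from timing. There $s_j^*=Bp_j^*$, so $\sum_js_j^*\ln(p_j(t)/p_j^*)\le0$ for any bids. Lemmas 6 and 7 with $\mathbf z=\mathbf b^*$ then give $\sum_{t<T}E(t)\le0$. By Lemma 1, no strategy achieves $G>1$ over the whole run.

PROOF (COROLLARY 4). The upper bounds are Theorem 2 with $\Phi_0=0$. For the first lower bound, Theorem 3 gives $G\ge\big(1-(9/\Gamma)^\theta\big)/\beta$. As $\beta\to0$, we have $\theta/\beta\to1/e$. So this bound tends to $\frac1e\ln(\Gamma/9)$, which exceeds $\frac1e\ln\Gamma-1$.

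For $L=T$, a constant deviation suffices, as it does for misreporting [4]. Take two goods, a follower who values only the second, and a linear deviator with weights $\beta$ and $1-\beta$. The equilibrium prices are $\beta$ and $1-\beta$, and the deviator's equilibrium utility is $\beta$. If he bids $\varepsilon$ on the first good and $\beta-\varepsilon$ on the second, his utility in every round is
$$\beta+(1-\beta)\frac{\beta-\varepsilon}{1-\varepsilon}.$$
This tends to $\beta(2-\beta)$ as $\varepsilon\to0$. $\square$

## 5. Conclusion

The convergence of proportional response suggests implementing its last allocation. Our results show that this choice exposes the followers to a deviator who knows the deadline. Averaging over a constant fraction of the rounds, or stopping at a geometric random time, keeps the gain bounded apart from the term for the initial bids.

Three questions remain. Our lower bound uses a number of goods that grows with the horizon, and we do not know the worst-case last-round gain for a fixed number of goods. When the followers start away from equilibrium, our bound on the gain contains the term $\Phi_0/(\beta M)$, and we do not know whether its dependence on $\beta$ can be removed. Finally, Lemma 9 relies on the convex potential available for CES utilities. It is open whether the last-round gain remains logarithmic for all gross substitutes utilities.
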